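# A square-root threshold for the value of feedback in stable discrete time systems under exact frequency constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Paruchuri and Chatterjee concerns open-loop controls on a horizon $T$ whose discrete Fourier transform vanishes at prescribed frequencies. We determine how far open-loop control can be improved by feedback when independent disturbances act and these constraints must hold almost surely. For contractive systems with Lipschitz costs and bounded controls, forbidding $\ell$ consecutive frequencies in every input channel limits the total gain from feedback to $O(\min\{T,(T/\ell)^2\})$. An example attains this order. The same bound holds for stable linear quadratic problems with one forbidden set for all channels. For these problems, any $o(\sqrt T)$ forbidden frequencies leave the gain per stage asymptotically intact, and we compute its limit exactly for finitely many separated bands of order $\sqrt T$ frequencies each.

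## 1. Introduction

An engineer may have to keep a control signal out of a frequency band, because the actuator cannot follow it there or because the band contains a structural resonance. The same engineer usually wants the signal to react to disturbances. These demands compete: the spectrum depends on the whole signal, while a reaction can alter only the part not yet applied.

Paruchuri and Chatterjee [PC17] proved a discrete time Pontryagin maximum principle (PMP) in which selected Fourier coefficients of the control must vanish. It has been extended to matrix Lie groups [KPP+18] and to nonsmooth systems [KPCB19]. These results concern open-loop controls, whereas the classical linear quadratic (LQ) optimum recalled in [PC17, §4.1] is a feedback. The second proof in [PC17] suggests how to recover feedback. It turns the frequency constraints into a terminal condition on an auxiliary state, and dynamic programming can be applied to the enlarged system.

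This article determines how much that construction, or any other causal policy, can gain. Let $\Gamma_T$ be the best expected open-loop cost minus the best expected closed-loop cost over $T$ stages. The disturbances are independent, there are no state constraints, and the frequency constraints hold exactly. Without frequency constraints, $\Gamma_T$ typically grows linearly in $T$. We prove the following.

- **(I)** For contractive systems with Lipschitz costs and bounded controls, a band of $\ell$ forbidden frequencies in every channel forces $\Gamma_T\le C\min\{T,(T/\ell)^2\}$. This order is attained.
- **(II)** For stable LQ problems with a common forbidden set, the same bound holds. If feedback helps in the unconstrained problem, a matching lower bound holds for *every* set of $\ell\le cT$ forbidden frequencies. If $\ell=o(\sqrt T)$, then $\Gamma_T/T$ has its unconstrained limit.
- **(III)** For these LQ problems and finitely many separated bands with $\ell\asymp\sqrt T$, the limit of $\Gamma_T/T$ is explicit. At time $t$ the constraints act as a singular inner factor at the plant input, with mass proportional to $\tan(\pi t/2T)$.

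The conflict between causality and spectral gaps is classical. A nonzero stable causal time-invariant filter cannot vanish on an arc, and quantitative trade-offs for such controllers appear in [FL85, BD85]. The closest earlier results come from prediction theory and polynomial inequalities. Rosenblatt [Ros57] showed that a fixed spectral gap makes the prediction error of a stationary sequence decay exponentially; see [BGT20] for extensions and [Sle78, Bar22] for related eigenvalue estimates. Approximation by polynomials with a fixed set of zeros on the circle is treated in [Bur02, §2]. Borwein, Erdélyi and Kós [BEK99] found the square-root scale for the multiplicity of a zero at $1$ of a polynomial with bounded coefficients and constant term $1$. Our problem requires bounds that hold along each trajectory, uniformly as the band shrinks. For (III) it also requires the limit of the whole space of admissible reactions. We know of no earlier result on the value of feedback under the constraints of [PC17].

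The problem is formulated in §2. Statement (I) is made precise in §3, and (II) and (III) in §4. Appendix A quotes three known results, Appendix B develops the estimates we need, and Appendices C and D contain the remaining proofs.

### Notation

A sequence $(v_j)_{j\ge0}$ is identified with $v(z)=\sum_jv_jz^j$. We write $\|v\|^2=\sum|v_j|^2$ and $\|v\|_\infty=\sup|v_j|$. The Hardy space $H^2$ consists of the $v$ with $\|v\|<\infty$. A bounded analytic function on the unit disc is *inner* if its boundary values have modulus one almost everywhere. We put $\mathrm i=\sqrt{-1}$ and $\omega=e^{2\pi\mathrm i/T}$. A *frequency* is a $T$-th root of unity, and a *band* is a set of consecutive powers of $\omega$. Positive constants $c,C$ may change from line to line.

## 2. Problem Setup

Consider the system
$$x_{t+1}=f_t(x_t,u_t)+w_t\qquad(t=0,\dots,T-1),\tag{2.1}$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, a fixed $x_0$, and independent random vectors $w_t$. The discrete Fourier coefficients of the $k$-th channel $u^{(k)}$ are the values of the polynomial $u^{(k)}(z)$ at the frequencies. Given sets $F^{(k)}$ of forbidden frequencies, the problem is
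$$
\begin{aligned}
&\text{minimize}&&\mathsf E\sum_{t=0}^{T-1}c_t(x_t,u_t)\\
&\text{subject to}&&\begin{cases}\text{dynamics (2.1)},\\ u_t\in\mathbb U_t&\text{for all }t,\\ u^{(k)}(\zeta)=0&\text{for all }k\text{ and all }\zeta\in F^{(k)}.\end{cases}
\end{aligned}\tag{2.2}
$$

A **policy** $\mu$ consists of Borel maps $u_t=\mu_t(w_0,\dots,w_{t-1})$. This covers every feedback of the state history, with any amount of memory. A policy is **admissible** if it satisfies the constraints almost surely. Let $J^{\rm fb}$ be the infimum of the cost over admissible policies, and $J^{\rm ol}$ the infimum over admissible deterministic sequences. The **value of feedback** is
$$\Gamma_T:=J^{\rm ol}-J^{\rm fb}\ge0 .$$

In §3 we assume the following, for some norm $|\cdot|$ on $\mathbb R^d$, some $\rho\in(0,1)$ and $L>0$, and all $t$:

- **(2.2-a)** $|f_t(x,u)-f_t(x',u')|\le\rho|x-x'|+L\|u-u'\|_\infty$;
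- **(2.2-b)** $|c_t(x,u)-c_t(x',u')|\le L|x-x'|+L\|u-u'\|_\infty$;
- **(2.2-c)** $\mathsf E|w_t|\le L$;
- **(2.2-d)** $\mathbb U_t\subset[-L,L]^m$ is a Borel set, and an admissible sequence exists.

## 3. Main Result

**Theorem 3.1** (Lower bound for causal policies). *Assume (2.2-a)–(2.2-d), and let every $F^{(k)}$ contain a band of $\ell\ge1$ frequencies. Then*
$$J^{\rm fb}\ \ge\ J^{\rm ol}-C\min\{T,(T/\ell)^2\},$$
*where $C$ depends only on $\rho$ and $L$.*

The order cannot be improved.

**Proposition 3.2.** *Let $d=m=1$, $x_0=0$, $f_t=0$, $c_t(x,u)=|x-u|$ and $\mathbb U_t=[-1,1]$. Let the $w_t$ be uniformly random signs. If $\ell=2n+1\le T$ and the forbidden set is $\{\omega^k:|k|\le n\}$, then*
$$\Gamma_T\ge\tfrac1{600}\min\{T,(T/\ell)^2\}-1 .$$

Both statements are proved in Appendix C.

**Remark 3.1.** If a fixed fraction of the spectrum is removed as a band, the *total* gain from feedback stays bounded as the horizon grows. The gain per stage tends to zero as soon as $\ell/\sqrt T\to\infty$, even when the relative width of the band tends to zero.

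**Remark 3.2.** The band acts like a dead time that grows along the horizon. Put $D=t\ell^2/(400T^2)$. By Lemma B.1, two admissible sequences that agree before time $t$ differ by at most $12Le^{-2D}$ up to time $t+D$.

**Remark 3.3.** No convexity or smoothness is assumed, and the bands may differ between channels. The theorem makes no claim about unstable plants, state constraints, or stop bands that are only attenuated.

## 4. Linear quadratic optimal control problems

In this section we take
$$f_t(x,u)=Ax+Bu,\qquad c_t(x,u)=x^\top Qx+u^\top Ru,\qquad\mathbb U_t=\mathbb R^m .\tag{4.1}$$
The spectral radius of $A$ is less than one, $Q$ is positive semidefinite, and $R$ is positive definite. The $w_t$ have mean zero and a common covariance $\Sigma$. All channels have the same forbidden set $F$, which is closed under conjugation. The terminal state is free.

### 4.1. Classical LQ problem

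Let $J_N(x,u)$ be the $N$-stage cost of the sequence $u$ from the state $x$, without disturbances. Define symmetric matrices $S_0$ and $\Delta$ by
$$x^\top S_0x=J_\infty(x,0),\qquad x^\top\Delta x=J_\infty(x,0)-\min_uJ_\infty(x,u).$$
Thus $S_0=Q+A^\top S_0A$, and $S_0-\Delta$ is the stabilizing solution of the algebraic Riccati equation. When $F=\emptyset$, the gain per stage $\Gamma_T/T$ tends to
$$\gamma:=\operatorname{tr}(\Sigma\Delta).$$

### 4.2. Value of feedback under frequency constraints

**Theorem 4.1.** *For (4.1) there are $c,C>0$, depending only on $(A,B,Q,R,\Sigma)$, with the following properties.*

1. *If $F$ contains a band of $\ell\ge1$ frequencies, then $\Gamma_T\le C\min\{T,(T/\ell)^2\}$.*
2. *If $\gamma>0$ and $1\le|F|=\ell\le cT$, then $\Gamma_T\ge c\min\{T,(T/\ell)^2\}$.*
3. *If $|F|=o(\sqrt T)$ as $T\to\infty$, then $\Gamma_T/T\to\gamma$.*

We call $F=F(T)$ **critical** if it is a disjoint union of a fixed number of bands $F_1,\dots,F_r$ such that, as $T\to\infty$,
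$$|F_i|^2/T\to\alpha_i\in(0,\infty),\qquad\max_{\zeta\in F_i}|\zeta-\zeta_i|\to0,$$
for distinct points $\zeta_1,\dots,\zeta_r$ of the unit circle.

**Theorem 4.2** (The transition). *For (4.1) with critical $F$, define the real matrices*
$$\Lambda=\frac\pi4\sum_{i=1}^r\alpha_i(\zeta_iI+A)(\zeta_iI-A)^{-1},\qquad M(s)=\exp\Bigl(-\tan\Bigl(\frac{\pi s}2\Bigr)\Lambda\Bigr).$$
*Then*
$$\lim_{T\to\infty}\frac{\Gamma_T}T=\int_0^1\operatorname{tr}\bigl(\Sigma\,M(s)^\top\Delta\,M(s)\bigr)\,ds .$$

The proofs are in Appendix D.

**Remark 4.1.** The integrand is the limiting gain from reacting to the disturbance at time $sT$. For a scalar plant and one band around $\zeta_1=1$, the limit is
$$\frac{2\gamma}\pi\int_0^\infty\frac{e^{-ky}}{1+y^2}\,dy,\qquad k=\frac{\pi\alpha_1}2\cdot\frac{1+A}{1-A}.$$

**Remark 4.2.** By Lemma D.1, the best open-loop control solves the problem without disturbances, to which the PMP of [PC17] applies. Under the hypothesis of Theorem 4.1(1), that control is therefore optimal among all admissible policies up to an additive $C(T/\ell)^2$.

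**Remark 4.3.** The loss is caused by causality. If all disturbances were known in advance, one could compute the classical LQ control and delete its forbidden components. The second moment matrix of that control sequence has bounded norm, so the deleted part has expected energy $O(|F|)$. The cost would change by only $O(\sqrt{|F|T})$.

**Remark 4.4.** The upper bound fails for general sets of $\ell$ frequencies. If $\ell$ divides $T$ and $F$ consists of the $\ell$-th roots of unity, the constraints say that the control sums to zero on each residue class modulo $\ell$. In the notation of Appendix B, $\kappa_N=1-1/\lceil N/\ell\rceil$. The proof of Theorem 4.1(3) then gives $\Gamma_T/T\to\gamma$ whenever $\ell=o(T)$.

## Appendix A. Facts about Polynomials

**Theorem A.1** (Turán; see [Mon94, Chapter 5]). *Let $S(\nu)=\sum_{k=1}^\ell b_kz_k^\nu$ with all $|z_k|\ge1$. For every integer $n\ge0$,*
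$$\max_{\nu=n+1,\dots,n+\ell}|S(\nu)|\ge\Bigl(\frac{\ell}{2e(n+\ell)}\Bigr)^\ell|S(0)| .$$

**Theorem A.2** (Transfinite diameter of an arc; see [BGT20, §3.1]). *Fix $\sigma\in(0,1)$. The maximum of $\sum_{j\ne k}\log|z_j-z_k|$ over $\ell$ points of a closed arc of the unit circle of angle $2\pi\sigma$ is $\ell^2\log\sin(\pi\sigma/2)+o(\ell^2)$.*

**Theorem A.3** (Videnskii; see [KNT21, (4)]). *Let $s$ be a trigonometric polynomial of degree at most $n$, and let $|\theta|<\vartheta<\pi$. Then*
$$|s'(\theta)|\le n\Bigl(1-\frac{\cos^2(\vartheta/2)}{\cos^2(\theta/2)}\Bigr)^{-1/2}\max_{[-\vartheta,\vartheta]}|s| .$$

## Appendix B. Sequences with Forbidden Frequencies

Here $F$ is any nonempty set of frequencies, not necessarily closed under conjugation. Let $V_N\subset H^2$ be the space of complex polynomials of degree less than $N$ that vanish on $F$. The changes to a channel that start at time $t$ and preserve its frequency constraints are the real elements of $z^tV_{T-t}$. Let $P_N$ be the orthogonal projection onto $V_N$, and put $\kappa_N=\|P_N1\|^2$. The numbers $\kappa_N$ are nondecreasing in $N$.

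### B.1. A pathwise estimate

The multiplier $q$ below is the device from M. Riesz's proof of Fatou's theorem on power series.

**Lemma B.1.** *Let $F$ contain a band of $\ell$ frequencies, and put $\beta=\ell/T$. If $0\le t<T$ and $v\in V_{T-t}$, then*
$$|v_j|\le6\cdot9^je^{-t\beta^2/80}\|v\|_\infty\qquad(j\ge0).$$

*Proof.* We may assume $t\ge1$, $\ell<T$ and $\|v\|_\infty=1$. Let $\zeta_0$ be the midpoint of the arc spanned by the band, and put
$$g(z)=\frac{v(\zeta_0z)}{1-(\zeta_0z)^T}.$$
The poles of $g$ lie on the unit circle, outside the closed arc $|\arg z|\le\beta$. Expanding at $0$ and at $\infty$ gives
$$|g(z)|\le\frac1{1-|z|}\quad(|z|<1),\qquad|g(z)|\le\frac{|z|^{-t}}{|z|-1}\quad(|z|>1).\tag{B.1}$$

Put $q(z)=(z-e^{\mathrm i\beta})(z-e^{-\mathrm i\beta})$ and $\psi(z)=(z-e^{-\mathrm i\beta})/(1-e^{-\mathrm i\beta}z)$. Direct computation gives $\psi(1)=1$, $\psi(0)=\overline{\psi(\infty)}=e^{\mathrm i(\pi-\beta)}$, and
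$$\sin\arg\psi(z)=\frac{(1-|z|^2)\sin\beta}{|q(z)|}.$$
The domain $\Omega=\{|\arg\psi|<\pi-\beta/2\}$ of the Riemann sphere contains $0$ and $\infty$, and its closure contains no pole of $g$. On $\partial\Omega$ we have $|q(z)|\le2\bigl|1-|z|^2\bigr|$, so $|qg|\le4$ there by (B.1). Moreover $qg$ is holomorphic at $\infty$, with a zero of order at least $t-1$.

With $\nu=\pi/(2\pi-\beta)\in[\frac12,1]$, the function $\phi=\psi^\nu$ maps $\Omega$ conformally onto the right half-plane. The Schwarz lemma gives
$$|qg|\le4|b|^{t-1}\ \text{ on }\Omega,\qquad b=\frac{\phi-\phi(\infty)}{\phi+\overline{\phi(\infty)}}.$$
For $|z|\le1/9$,
$$\Bigl|\log\frac{\psi(z)}{\psi(0)}\Bigr|=2\Bigl|\sum_{k\ge1}\frac{\sin k\beta}kz^k\Bigr|\le\frac\beta4 .$$
Hence $z\in\Omega$, $\bigl|\log|\phi(z)|\bigr|\le1/4$, and $\cos\arg\phi(z)\ge\sin(\beta/8)$. Also $\operatorname{Re}\phi(\infty)\ge\sin(\beta/4)$. Therefore
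$$1-|b(z)|^2=\frac{4\operatorname{Re}\phi(z)\operatorname{Re}\phi(\infty)}{|\phi(z)+\overline{\phi(\infty)}|^2}\ge\frac{4|\phi(z)|}{(1+|\phi(z)|)^2}\sin\frac\beta8\sin\frac\beta4\ge\frac{\beta^2}{40}.$$
Since $|q(z)|\ge(8/9)^2$, we get $|g(z)|\le6e^{-t\beta^2/80}$ for $|z|\le1/9$. Cauchy's estimate completes the proof. ∎

### B.2. The Gramian

For the rest of this appendix let $\ell=|F|$ and $\beta=\ell/T$. Define
$$\varphi_j=(\zeta^j)_{\zeta\in F}\in\mathbb C^\ell,\qquad G_N=G_N(F)=\frac1T\sum_{j=0}^{N-1}\varphi_j\varphi_j^* .$$
This is a complex form of the reachability Gramian of the auxiliary system in [PC17]. We have $G_T=I$, and $G_N$ is positive definite for $N\ge\ell$. For $b\in\mathbb C^\ell$ and $s(j)=\sum_{\zeta\in F}\bar b_\zeta\zeta^j$, write
$$\|s\|_N^2:=b^*G_Nb=\frac1T\sum_{j=0}^{N-1}|s(j)|^2 .$$
The space $V_N$ is the kernel of $(\varphi_0\ \cdots\ \varphi_{N-1})$. So if $N\ge\ell$ and a polynomial $p$ of degree less than $N$ has the vector of values $y$ on $F$, then
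$$\operatorname{dist}(p,V_N)^2=y^*(TG_N)^{-1}y .\tag{B.2}$$

The next identity is a form of Szegő's formula for prediction errors as ratios of determinants.

**Lemma B.2.** *For $\ell\le M<N\le T$ we have $\kappa_N=\det G_{N-1}/\det G_N$, and*
$$-\log\kappa_N\le\frac{\log\det G_N-\log\det G_M}{N-M}\le-\log\kappa_M .\tag{B.3}$$

*Proof.* By (B.2),
$$\kappa_N=1-\varphi_0^*(TG_N)^{-1}\varphi_0=\frac{\det(G_N-\varphi_0\varphi_0^*/T)}{\det G_N}.$$
The matrix in the numerator is $UG_{N-1}U^*$, with the unitary $U=\operatorname{diag}(\zeta)_{\zeta\in F}$. Summing logarithms and using the monotonicity of $\kappa_N$ gives (B.3). ∎

The second part of the next lemma adapts the use of Bernstein's inequality in [Kov01] to a grid.

**Lemma B.3.**

1. *If $\ell\le N\le T$, then $\lambda_{\min}(TG_N)\ge\bigl(N/(6eT)\bigr)^{2\ell}$.*
2. *If $\ell\le T/3$ and $1\le t\le T/206$, then $-\log\kappa_{T-t}\le C(\beta+t\beta^2)$ with an absolute constant $C$.*

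*Proof.* (1) Let $|b|=1$. The $T$-periodic sequence $s$ has mean square one, so $|s(j_0)|\ge1$ for some integer $j_0\in[-T,-1]$. Put $h=\lfloor N/\ell\rfloor$ and $n=\lceil-j_0/h\rceil-1$. Then $n\le2\ell T/N$, and $j_0+h\nu\in[0,N)$ for $\nu=n+1,\dots,n+\ell$. Apply Theorem A.1 to $S(\nu)=s(j_0+h\nu)$.

(2) First let $1\le t\le T/103$, and put $k=\lceil103t\beta\rceil\le\ell$. Let $p$ be a polynomial of degree less than $t$, and let $H(y)=p(e^{2\pi\mathrm iy/T})$. Choose a real $y_0$ at which $|H|$ attains its maximum $H_0$.

The interval $[y_0,y_0+3\ell)$ contains integers $n_1<\dots<n_{2\ell}$ such that the $\omega^{n_i}$ are distinct and not in $F$. Put $h=\lfloor2\ell/k\rfloor\ge\ell/k$. For each $i=1,\dots,h$, interpolate $H$ at the $k$ nodes $n_i,n_{i+h},\dots,n_{i+(k-1)h}$. Successive nodes are at least $h$ apart. The moduli of the Lagrange basis polynomials at $y_0$ therefore sum to at most
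$$\frac{(6\ell/h)^{k-1}}{(k-1)!}\le e^{6k}.$$
By Bernstein's inequality, the interpolation error at $y_0$ is at most
$$\frac{(3\ell)^k}{k!}\Bigl(\frac{2\pi t}T\Bigr)^kH_0\le\Bigl(\frac{6\pi e\,t\beta}k\Bigr)^kH_0\le\frac{H_0}2 .$$
So each of these $h$ disjoint sets of nodes contains a point where $|H|\ge\frac12e^{-6k}H_0$. It follows that
$$\sum_{\zeta\in F}|p(\zeta)|^2\le\ell H_0^2\le4ke^{12k}\sum_{\zeta^T=1,\ \zeta\notin F}|p(\zeta)|^2 .$$

The two sums add up to $T\|p\|^2$. The norm of $I-G_{T-t}$ is the maximum of $T^{-1}\sum_F|p(\zeta)|^2$ over such $p$ with $\|p\|=1$. Hence
$$\lambda_{\min}(G_{T-t})\ge(1+4ke^{12k})^{-1}\ge e^{-14k}.$$
Now $\operatorname{tr}(I-G_{T-t})=t\beta$, and $-\log\lambda\le(1-\lambda)(1-\log\lambda)$ on $(0,1]$. Summing over eigenvalues gives
$$-\log\det G_{T-t}\le t\beta(1+14k)\le Ct\beta(1+t\beta).$$
Use this with $2t$ in place of $t$. The claim follows from (B.3) with $M=T-2t$ and $N=T-t$, since $\det G_N\le1$. ∎

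### B.3. Critical bands

In this subsection $F$ is critical, $T\to\infty$, and $N/T\to\tau\in(0,1)$. For one band, the next formula is the leading term of Widom's asymptotics for Toeplitz determinants on an arc [Wid71], with the arc replaced by grid points.

**Lemma B.4.** $\displaystyle\frac1T\log\det G_N\to\Bigl(\sum_i\alpha_i\Bigr)\log\sin\frac{\pi\tau}2$.

*Proof.* *One band.* The Cauchy–Binet and Vandermonde formulas give
$$\det G_N=T^{-\ell}\sum_{0\le n_1<\dots<n_\ell<N}\ \prod_{j\ne k}|\omega^{n_j}-\omega^{n_k}| .$$
There are at most $T^\ell$ terms, and $\ell\log T=o(T)$. It therefore suffices to estimate the largest product. Theorem A.2 with $\sigma\downarrow\tau$ gives the upper bound.

For the lower bound fix $\sigma<\tau$. Take extremal points $e^{2\pi\mathrm iy_j/T}$ in Theorem A.2, with $0\le y_1<\dots<y_\ell\le\sigma T$. Put $n_j=\lceil y_j\rceil+j$, which is less than $N$ for large $T$. For $j<k$,
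$$y_k-y_j\le n_k-n_j\le y_k-y_j+\ell .$$
The derivative of $\log\sin$ is bounded below on $(0,\pi N/T]$, uniformly for large $T$. Each chord is therefore multiplied by at least $e^{-C\ell/T}$, and the product by at least $e^{-o(T)}$. Let $\sigma\uparrow\tau$.

*Several bands.* Fischer's determinant inequality gives $\det G_N(F)\le\prod_i\det G_N(F_i)$. For the reverse estimate we separate the bands by short filters.

Fix $\varepsilon>0$ and put $k=\lceil\varepsilon\ell\rceil$. Let $q_1,\dots,q_r$ be the Lagrange basis polynomials for $\zeta_1,\dots,\zeta_r$, and put
$$\chi_i=\sum_{j=k}^{2k}\binom{2k}jq_i^{\,j}(1-q_i)^{2k-j}.$$
Let $\delta=\max_i\max_{\zeta\in F_i}|\zeta-\zeta_i|$, so that $\delta\to0$. For some $C\ge1$ depending only on the $\zeta_i$:

- $\chi_i$ has degree at most $2kr$;
- the moduli of its coefficients sum to at most $C^k$;
- on $F$, it differs from the indicator of $F_i$ by at most $(C\delta)^k$.

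Let $s_i$ be the part of $s$ with frequencies in $F_i$, and put $N'=N-2kr$. Since $\sum_n\chi_{i,n}s(j+n)=\sum_\zeta\chi_i(\zeta)\bar b_\zeta\zeta^j$, we obtain
$$\|s_i\|_{N'}\le C^k\|s\|_N+(C\delta)^k|b| .$$
Lemma B.3(1) gives $|b|\le e^{O(\ell)}\|s\|_N$. As $\delta\to0$, the right side is at most $2C^k\|s\|_N$ for large $T$, uniformly in $b$. Thus $4rC^{2k}G_N(F)-\bigoplus_iG_{N'}(F_i)$ is positive semidefinite, and
$$\log\det G_N(F)\ge\sum_i\log\det G_{N'}(F_i)-\ell\log(4rC^{2k}).$$
Here $N'/T\to\tau$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

**Proposition B.5.** *The projections $P_N$ converge strongly to the orthogonal projection onto $\Theta_\tau H^2$, where*
$$\Theta_\tau(z)=\exp\Bigl(-\sum_{i=1}^ra_i\frac{\zeta_i+z}{\zeta_i-z}\Bigr),\qquad a_i=\frac{\pi\alpha_i}4\cot\frac{\pi\tau}2 .$$

*Proof.* *Step 1: the value at the origin.* Apply (B.3) on intervals of length $\lfloor\varepsilon T\rfloor$ on each side of $N$. Use Lemma B.4 and let $\varepsilon\to0$. This gives
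$$-\log\kappa_N\to\Bigl(\sum_i\alpha_i\Bigr)\frac d{d\tau}\log\sin\frac{\pi\tau}2=2\sum_ia_i .$$
The same limit holds for $\kappa_{N-j}$ with $j$ fixed.

*Step 2: the form of the limit.* Let $K_N(z,y)$ be the reproducing kernel of $V_N$, and put $p_N=P_N1/\sqrt{\kappa_N}$. The orthogonal decomposition $V_N=\mathbb Cp_N\oplus zV_{N-1}$ gives
$$K_N(z,y)=p_N(z)\overline{p_N(y)}+z\bar yK_{N-1}(z,y).\tag{B.4}$$
Pass to a subsequence on which the unit vectors $p_N$ converge weakly to some $\Theta\in H^2$. For fixed $j$ we have $\|P_N1-P_{N-j}1\|^2=\kappa_N-\kappa_{N-j}\to0$, so $p_{N-j}$ has the same weak limit. Every kernel satisfies $K_n(y,y)\le(1-|y|^2)^{-1}$. Iterating (B.4) therefore yields
$$K_N(z,y)\to\frac{\Theta(z)\overline{\Theta(y)}}{1-z\bar y}\qquad(|z|,|y|<1).\tag{B.5}$$
In particular $|\Theta|\le1$. Since $p_N(0)=\sqrt{\kappa_N}$, Step 1 gives $\Theta(0)=\exp(-\sum a_i)$.

*Step 3: locating the singularities.* Fix a large $b>0$. For $\ell>b$ put $\varrho=(\ell-b)/(\ell+b)$, and consider the cascade of notch filters
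$$g_T(z)=\prod_{\zeta\in F}\Bigl(1+\frac b\ell\,\frac{\zeta+z}{\zeta-z}\Bigr)^{-1}=\prod_{\zeta\in F}\frac{\zeta-z}{(1+b/\ell)(\zeta-\varrho z)} .$$
It vanishes on $F$ and has modulus at most one in the disc. There it converges pointwise to
$$g(z)=\exp\Bigl(-\sum_ib_i\frac{\zeta_i+z}{\zeta_i-z}\Bigr),\qquad b_i=b\lim\frac{|F_i|}\ell .$$
On the circle $|z|=\varrho^{-1/2}$, whose radius is at least $e^{b/\ell}$, we have $|g_T|=(1-b^2/\ell^2)^{-\ell/2}\to1$.

Fix $|y|<1$ and put $h_T(z)=g_T(z)/(1-\bar yz)$. Then $\|h_T\|^2\le(1-|y|^2)^{-1}$. By Cauchy's estimate, the moduli of the coefficients of $h_T$ of index at least $N$ sum to $O(\ell e^{-bN/\ell})$. This also bounds the values on $F$ of the Taylor polynomial of $h_T$ of degree $N-1$. By (B.2) and Lemma B.3(1),
$$\operatorname{dist}(h_T,V_N)=O\bigl(\ell^{3/2}e^{-bN/\ell}(6eT/N)^\ell\bigr).$$
Since $N/\ell\asymp\ell$, this tends to zero if $b$ is large enough, and the choice of $b$ does not depend on $y$. Passing to the limit in $|(P_Nh_T)(y)|^2\le K_N(y,y)\|h_T\|^2$ gives $|g(y)|\le|\Theta(y)|$.

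Thus $-\log|\Theta|$ is a nonnegative harmonic function dominated by $-\log|g|$. By the Herglotz representation,
$$\Theta(z)=\exp\Bigl(-\sum_ia_i'\frac{\zeta_i+z}{\zeta_i-z}\Bigr),\qquad a_i'\ge0,\qquad\sum_ia_i'=\sum_ia_i .$$

*Step 4: the masses.* If $r=1$, this identifies $\Theta$. In general, $K_N(y,y)$ is at most the corresponding quantity for $F_i$ alone. Apply the case of one band and let $y\to\zeta_i$ radially. This gives $a_i'\ge a_i$ for each $i$, so $\Theta=\Theta_\tau$.

The limit does not depend on the subsequence. Since $\Theta_\tau$ is inner, the right side of (B.5) is the reproducing kernel of $\Theta_\tau H^2$. Hence $P_N$ converges weakly to the projection onto that space. Weak convergence of orthogonal projections to an orthogonal projection implies strong convergence. ∎

## Appendix C. Proof of Main Result

*Proof of Theorem 3.1.* Let $\mu$ be admissible and put $\beta=\ell/T$. Write $\mathcal C_t(u,w)$ for the cost at stage $t$ under the control sequence $u$ and the disturbance sequence $w$. Let $w'$ be an independent copy of $w$. Conditionally on $w'$, the sequence $\mu(w')$ is an admissible open-loop control. Therefore
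$$\sum_t\mathsf E\,\mathcal C_t(\mu(w'),w)\ge J^{\rm ol}.\tag{C.1}$$

Fix $t$, and put $k=\lfloor t\beta^2/800\rfloor$ and $s=t-k\ge t/2$. Define
$$\tilde w=(w_0,\dots,w_{s-1},w'_s,\dots,w'_{T-1}),\qquad\hat w=(w'_0,\dots,w'_{s-1},w_s,\dots,w_{T-1}).$$
The pair $(\tilde w,\hat w)$ has the same law as $(w',w)$. The sequences $\mu(w)$ and $\mu(\tilde w)$ agree before time $s$, and both satisfy the constraints almost surely. By Lemma B.1, applied in each channel, they differ at all times up to $t$ by at most
$$12L\,9^ke^{-t\beta^2/160}\le12Le^{-t\beta^2/400}=:\varepsilon_t .$$

The sequences $w$ and $\hat w$ agree from time $s$ on. By (2.2-a) and (2.2-c), the states at time $t$ generated by $(\mu(w),w)$ and by $(\mu(\tilde w),\hat w)$ have expected distance at most $(L\varepsilon_t+2L\rho^k)/(1-\rho)$. Now (2.2-b) gives
$$\bigl|\mathsf E\,\mathcal C_t(\mu(w),w)-\mathsf E\,\mathcal C_t(\mu(w'),w)\bigr|\le Ce^{-ct\beta^2},$$
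with $c,C$ depending only on $\rho$ and $L$. The right sides sum to at most $C\min\{T,\beta^{-2}\}$. Together with (C.1), this proves the theorem. ∎

The passage from grid values to a supremum in the next proof is a familiar one; compare [NS94].

*Proof of Proposition 3.2.* Put $\beta=\ell/T$ and $r=\lfloor\min\{T,\beta^{-2}\}/200\rfloor$. The claim is trivial unless $r\ge2$. Put $N=T-r+1$, $h=2\pi/T$ and $\delta=\pi r/T$. The interval $\mathcal I=[0,(N-1)h]$ has half-length $\pi-\delta$.

Let $s$ be a real trigonometric polynomial of degree at most $n$ with $\max_{\mathcal I}|s|=1$. At distance $y$ from the nearer endpoint of $\mathcal I$, Theorem A.3 bounds $|s'|$ by
$$\frac{n\sin((\delta+y)/2)}{\sqrt{\sin(y/2)\sin(\delta+y/2)}}.$$
This bound decreases with $y$, and for $y\le h$ it is at most $n\sqrt{(\delta+h)/y}$. On any subinterval of $\mathcal I$ of length $h$, the variation of $s$ is therefore at most
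$$2n\sqrt{h(\delta+h)}\le2\pi\beta\sqrt r\le\tfrac12 .$$
By homogeneity, every real trigonometric polynomial of degree at most $n$ satisfies $|s(0)|\le2\max_{1\le j<N}|s(jh)|$. The Hahn–Banach theorem gives real numbers $p_0,\dots,p_{N-1}$ with
$$p_0=1,\qquad\sum_j|p_j|\le3,\qquad\sum_jp_js(jh)=0\ \text{ for all such }s .$$
The last condition says that $p\in V_N$.

Consider the policy
$$u(z)=\tfrac13\,p(z)\sum_{i=1}^{r-1}w_{i-1}z^i .$$
It is causal, has degree less than $T$, vanishes on the forbidden set, and satisfies $u_0=0$ and $|u_t|\le1$. For $t\ge1$, the stage cost of any admissible control is $1-w_{t-1}u_t$. Hence $J^{\rm ol}=T-1$, whereas this policy has expected cost $T-1-(r-1)/3$. ∎

## Appendix D. Proofs of LQ Theorems

Write $\Sigma=\sum_ie_ie_i^\top$ with linearly independent vectors $e_i$. All controls below are real. Since $F$ is closed under conjugation, $P_N$ preserves real coefficients. Put
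$$\gamma_N=\sum_i\Bigl(J_N(e_i,0)-\min_{u\in V_N^m}J_N(e_i,u)\Bigr)\in[0,\operatorname{tr}(\Sigma S_0)].$$

The first lemma is the standard decomposition into disturbance responses, which also respects frequency constraints.

**Lemma D.1.** *We have $\Gamma_T=\sum_{N=1}^{T-1}\gamma_N$. The best open-loop control minimizes $J_T(x_0,\cdot)$ over $V_T^m$.*

*Proof.* Write $w_s=\sum_i\eta_{s,i}e_i$. The constant $1$ and the $\eta_{s,i}$ form an orthonormal family of random variables. Take an admissible policy of finite cost. Its states and controls are square integrable.

Their means form a trajectory without disturbances from $x_0$, with control in $V_T^m$. The coefficients $\mathsf E[x_t\eta_{s,i}]$ and $\mathsf E[u_t\eta_{s,i}]$ vanish for $t\le s$. From time $s+1$ on, they form a trajectory without disturbances from $e_i$. The frequency constraints are linear, so the control of this trajectory lies in $z^{s+1}V_{T-s-1}^m$. By Bessel's inequality, the cost of the policy is at least
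$$\min_{V_T^m}J_T(x_0,\cdot)+\sum_{N=1}^{T-1}\sum_i\min_{V_N^m}J_N(e_i,\cdot).$$
The policy that is affine in the $\eta_{s,i}$, with these minimizers as its shifted coefficients, is admissible and attains the bound. Finally, a deterministic sequence $u$ costs $J_T(x_0,u)+\sum_{N=1}^{T-1}\sum_iJ_N(e_i,0)$. ∎

**Lemma D.2.** *Suppose that $N\to\infty$ and that $P_N$ converges strongly to the projection onto $\Theta H^2$, where $\Theta$ is inner with real coefficients. Then $\gamma_N\to\operatorname{tr}\bigl(\Sigma\,\Theta(A)^\top\Delta\,\Theta(A)\bigr)$.*

*Proof.* We first show that
$$\min_{V_N^m}J_N(x,\cdot)\to\min_{(\Theta H^2)^m}J_\infty(x,\cdot).\tag{D.1}$$
For $u\in(\Theta H^2)^m$ we have $J_N(x,P_Nu)\le J_\infty(x,P_Nu)\to J_\infty(x,u)$. Conversely, the minimizers $u^N$ on the left are bounded, and each weak limit point $u$ lies in $(\Theta H^2)^m$. Along the corresponding subsequence, $J_N(x,u^N)\ge J_M(x,u^N)\to J_M(x,u)$ for every fixed $M$. Letting $M\to\infty$ proves (D.1).

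Next, expanding the cost gives
$$J_\infty(x,u)-J_\infty(x,0)=2\sum_{j\ge0}u_j^\top B^\top S_0A^{j+1}x+J_\infty(0,u).$$
Substitute $u=\Theta v$. Since $\Theta$ is inner, Parseval's identity gives $J_\infty(0,\Theta v)=J_\infty(0,v)$. The linear term becomes $2\sum_jv_j^\top B^\top S_0A^{j+1}\Theta(A)x$. So with $x'=\Theta(A)x$,
$$J_\infty(x,\Theta v)-J_\infty(x,0)=J_\infty(x',v)-J_\infty(x',0).$$
The minimum over $v$ is $-x'^\top\Delta x'$. Since $J_N(x,0)\to J_\infty(x,0)$, summing over $x=e_i$ completes the proof. ∎

*Proof of Theorem 4.1.* Put $\beta=\ell/T$.

(1) By stability there is $\rho\in(0,1)$ such that, for all $N$ and all $u\in V_N^m$,
$$J_N(e_i,u)\ge J_N(e_i,0)-C\sum_j\rho^j|u_j|+c\|u\|^2 .$$
Take $N=T-t$ and split the sum at $j=t\beta^2/400$. Lemma B.1 bounds the first part, and the geometric series bounds the second. The sum is thus at most $Ce^{-ct\beta^2}\|u\|$. Optimizing over $\|u\|$ gives $\gamma_{T-t}\le Ce^{-ct\beta^2}$. Now apply Lemma D.1.

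(2) Choose polynomial controls $u^i$, and an integer $M$ exceeding their degrees, such that
$$\sum_i\bigl(J_M(e_i,0)-J_\infty(e_i,u^i)\bigr)\ge\tfrac34\gamma .$$
For $N>M$, the product $u^i\cdot P_{N-M}1$ lies in $V_N^m$. Also $\|1-P_{N-M}1\|^2=1-\kappa_{N-M}$. By continuity of $J_\infty$, there is $\delta>0$, depending only on the data, such that
$$-\log\kappa_{N-M}\le\delta\quad\Longrightarrow\quad\gamma_N\ge\gamma/2 .$$

Put $t=\lfloor c_1\min\{T,\beta^{-2}\}\rfloor$, and note that $\min\{T,\beta^{-2}\}\ge1/\beta\ge1/c$. Choose first $c_1$ and then $c$ small enough. Then $t\ge2M$, and Lemma B.3(2) gives $-\log\kappa_{T-t}\le\delta$. So $\gamma_N\ge\gamma/2$ for $T-t+M\le N<T$. Lemma D.1 gives $\Gamma_T\ge\gamma t/4$, which is the claim after decreasing $c$.

(3) Let $\ell=|F|$ and $N/T\to\tau\in(0,1)$. If $F$ is empty then $\kappa_N=1$. Otherwise (B.3) with $M=\lfloor N/2\rfloor$ and Lemma B.3(1) give
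$$-\log\kappa_N=O\bigl(\ell(\ell+\log T)/T\bigr)\to0 .$$
For each fixed $j$, the polynomials $z^jP_{N-j}1\in V_N$ therefore converge to $z^j$. So $P_N\to I$ strongly, and Lemma D.2 gives $\gamma_N\to\gamma$. With $\gamma_0=0$, Lemma D.1 reads
$$\frac{\Gamma_T}T=\int_0^1\gamma_{\lfloor\tau T\rfloor}\,d\tau .\tag{D.2}$$
The claim follows by bounded convergence. ∎

*Proof of Theorem 4.2.* Since $F$ is closed under conjugation, so is the set of $\zeta_i$, and conjugate points have equal $\alpha_i$. Hence $\Lambda$ and the coefficients of $\Theta_\tau$ are real. By Proposition B.5 and Lemma D.2, the integrand in (D.2) converges for every $\tau\in(0,1)$ to
$$\operatorname{tr}\bigl(\Sigma\,\Theta_\tau(A)^\top\Delta\,\Theta_\tau(A)\bigr).$$
Here $\Theta_\tau(A)=\exp(-\cot(\pi\tau/2)\Lambda)=M(1-\tau)$. Apply bounded convergence and substitute $s=1-\tau$. ∎
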